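\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label=(\roman*)}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\HH}{\mathcal H}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\benv}{\overleftarrow{\operatorname{env}}}
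\newcommand{\fenv}{\overrightarrow{\operatorname{env}}}

\begin{document}

\title{\sf Exact generalized Bregman envelopes and self-concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Moreau envelope recovers a nonconstant convex function only in the limit of a vanishing parameter. An envelope built from a generalized Bregman distance can be \emph{exact}: it may equal the function for a positive parameter. We determine when this happens for maximally monotone operators on a Euclidean space. An operator has a representative function that makes the envelopes of all $1$-Lipschitz functions exact if and only if its inverse is quasi-self-concordant. When subgradients are measured in the local norm of the operator, exactness is equivalent to self-concordance, with no loss in the constant, and we find all the representatives that achieve it. The smallest is $F+2\sqrt{F-\scal{\cdot}{\cdot}}$, where $F$ is the Fitzpatrick function. This leads to characterizations of self-concordance that presuppose no smoothness of the operator. In particular, a maximally monotone operator is self-concordant if and only if $F$ is differentiable wherever it exceeds the duality product by less than one.
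\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 47H05; Secondary 26B25, 90C25, 90C51.

\noindent{\bfseries Keywords:}
exact penalty, Fitzpatrick function, generalized Bregman distance, maximally monotone operator, Moreau envelope, representative function, self-concordance.
}

\section{Introduction}

Throughout, $X=\RR^n$ carries the inner product $\scal{\cdot}{\cdot}$ and the Euclidean norm $|\cdot|$, and $S\colon X\rightrightarrows X$ is a maximally monotone operator with graph $\G$. The proper lower semicontinuous (lsc) convex functions on $X$ form the class $\Gamma_0(X)$.

In 1988, Fitzpatrick \cite{Fit88} showed that $S$ can be encoded by convex functions on $X\times X$. These \emph{representative functions} form a family $\HH(S)$ with a smallest member $F_S$ and a largest member $\sigma_S$. Three decades later, Burachik and Mart\'inez-Legaz \cite{BM18} attached to each $h\in\HH(S)$ a \emph{generalized Bregman distance} (GBD),
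\begin{equation}\label{e:GBD}
\D^h(x,y):=\begin{cases}
\inf\limits_{v\in Sy}\big(h(x,v)-\scal{x}{v}\big)&\text{if }x,y\in\dom S,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
For $S=\nabla f$ and $h=f\oplus f^*$, this is the Bregman distance of $f$ on $\dom S\times\dom S$. In 2021, Burachik, Dao, and Lindstrom \cite{BDL21} introduced the \emph{left} and \emph{right $h$-envelopes} of $\theta\colon X\to\left]-\infty,+\infty\right]$ with parameter $\gamma>0$,
\begin{equation}\label{e:env}
\benv^h_{\gamma,\theta}(y):=\inf_{x\in X}\Big\{\theta(x)+\frac1\gamma\D^h(x,y)\Big\},\qquad
\fenv^h_{\gamma,\theta}(x):=\inf_{y\in X}\Big\{\theta(y)+\frac1\gamma\D^h(x,y)\Big\}.
\end{equation}
Extending \cite{BaDL18}, they gave conditions under which these converge to $\theta$ as $\gamma\downarrow0$.

In two of their examples, no limit is needed. The $\sigma_S$-envelopes of the identity operator always equal $\theta$. For $S=\log$, the formulas in \cite[Appendix~A]{BDL21} show that both $\sigma_S$-envelopes of $\theta=|\cdot-1/2|$ equal $\theta$ on $\left]0,+\infty\right[$ precisely when $\gamma\le1$. A classical Bregman distance with a smooth kernel cannot do this, because it vanishes to first order on the diagonal. The behaviour resembles instead that of the Pasch--Hausdorff envelope \cite[Chapter~12]{BC17}, in which the penalty is a norm. We therefore ask: \emph{which operators and which representatives have exact envelopes, and what sets the threshold for $\gamma$?}

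The answer is self-concordance. Nesterov and Nemirovskii \cite{NN94} introduced this bound on derivatives, for convex functions and for monotone operators, in order to analyse interior-point methods. A variant for a fixed norm, now called quasi-self-concordance, is due to Bach \cite{Bac10}; see also \cite{Doi23,ST19}. We show that each of the two notions is equivalent to an exactness property of \eqref{e:env}.

Recent work on $\HH(S)$ has treated coercivity of the distances \cite{BDL21a}, loss functions built from $F_S$ \cite{RCDB24}, and operators for which $F_S=\sigma_S$ \cite{AD25}. Closest to ours is the work of Kramkov and S\^irbu \cite{KS22}. They read $F_S$ as a squared distance to $\G$ for an indefinite scalar product, and they cover its singular set by countably many hypersurfaces. We determine how close to $\G$ the singularities come, which is an analogue of Federer's reach \cite{Fed59}. The view of a self-concordant barrier as a submanifold of bounded curvature in a primal--dual space goes back to Hildebrand \cite{Hil11}; see also \cite{Fox15}. We know of no earlier connection between self-concordance and representative functions.

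\subsection*{Outline and contributions}

Section~\ref{s:prelim} collects the facts we need about representative functions and defines the two classes of operators.

In Section~\ref{s:exact}, we characterize exactness at a point for an arbitrary operator, representative, and norm (Theorem~\ref{t:point}). We deduce that the threshold for $1$-Lipschitz functions lies between $1/L$ and $2/L$, where $L$ is the quasi-self-concordance constant of $S^{-1}$ (Theorem~\ref{t:lip}). Neither bound can be improved.

Section~\ref{s:sc} contains the main result, Theorem~\ref{t:main}. It shows that self-concordance is equivalent to exactness in the local norm, to differentiability of $F_S$ near $\G$, and, under strict monotonicity, to the inequality
\[
\D^{\sigma_S}\ \ge\ \D^{F_S}+2\sqrt{\D^{F_S}}
\]
between the two extreme distances. The right-hand side is then itself a GBD, and it is the smallest exact one. Theorem~\ref{t:right} treats right envelopes, and examples follow. Section~\ref{s:concl} states what remains open.

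\section{Preliminaries}\label{s:prelim}

We use the following standard facts for both $S$ and $S^{-1}$; see \cite[Chapter~12]{RW98}. The graph $\G$ is closed. The set $\overline{\dom}\,S$ is convex, and its relative interior lies in $\dom S$. If $Sy$ is nonempty and bounded, then $y\in\inte\dom S$ and $S$ is bounded near $y$. Hence, if $S$ is point-to-point, then $\dom S$ is open and convex and $S$ is continuous on it. We also use that a proper convex function is differentiable at a point exactly when it has a unique subgradient there, and that its gradient is continuous on the set of such points \cite[Theorems~25.1 and~25.5]{Roc70}. Differentiability at a point includes finiteness nearby.

For $p=(x,v)$ and $p'=(x',v')$ in $X\times X$, put
\[
\pi(p):=\scal{x}{v}\qquad\text{and}\qquad[p,p']:=\scal{x}{v'}+\scal{x'}{v}.
\]
Then $\pi(p+p')=\pi(p)+[p,p']+\pi(p')$ and
\begin{equation}\label{e:quad}
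\pi(\lambda p+(1-\lambda)p')=\lambda\pi(p)+(1-\lambda)\pi(p')-\lambda(1-\lambda)\pi(p-p').
\end{equation}
Conjugates, gradients, and subgradients on $X\times X$ refer to the pairing $[\cdot,\cdot]$. We call $S$ \emph{strict} if $\pi(m-m')>0$ for all distinct $m,m'\in\G$. This means that $S$ and $S^{-1}$ are both strictly monotone, and it makes both of them point-to-point.

\subsection{Representative functions}

The family $\HH(S)$ consists of the lsc convex functions $h\ge\pi$ for which $\{h=\pi\}=\G$. By \cite{Fit88,BS02}, its smallest and largest members are
\begin{equation}\label{e:Fsigma}
F_S(p)=\sup_{m\in\G}\big([p,m]-\pi(m)\big)\qquad\text{and}\qquad\sigma_S=F_S^*.
\end{equation}
Thus $\sigma_S$ majorizes every lsc convex function that is at most $\pi$ on $\G$. Every $h\in\HH(S)$ satisfies $\dom h\subseteq\overline{\dom}\,S\times\overline{\ran}\,S$; see \cite[Chapter~21]{BC17}. We write
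\[
\Phi(p):=F_S(p)-\pi(p)=\sup_{m\in\G}\big(-\pi(p-m)\big)\in[0,+\infty].
\]
Since $\pi(\cdot+m)-\pi$ is affine, translating $\G$ simply translates the functions $h-\pi$. We may therefore move any point of $\G$ to the origin.

The following inequality is known; see Simons \cite{Sim11}.

\begin{lemma}\label{l:simons}
For all $p,p'\in\dom F_S$, we have $-\pi(p-p')\le\big(\sqrt{\Phi(p)}+\sqrt{\Phi(p')}\big)^2$.
\end{lemma}
\begin{proof}
As $F_S$ is convex and $F_S\ge\pi$, identity \eqref{e:quad} gives $-\pi(p-p')\le\Phi(p)/(1-\lambda)+\Phi(p')/\lambda$ for $0<\lambda<1$. Take the infimum over $\lambda$.
\end{proof}

For $m\in\G$, define
\[
K(m):=\{\nu\in X\times X:\ [\nu,m'-m]\le\pi(m'-m)\text{ for all }m'\in\G\}.
\]
This set is convex and contains $0$, and the mapping $K$ has closed graph. Expanding $\pi(m+\nu-m')$ shows that $\nu\in K(m)$ exactly when $m$ attains the supremum that defines $F_S(m+\nu)$. As $F_S^*(m)=\pi(m)$, we obtain
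\begin{equation}\label{e:K}
\nu\in K(m)\iff\Phi(m+\nu)=-\pi(\nu)\iff m\in\partial F_S(m+\nu).
\end{equation}
In particular, $\pi\le0$ on $K(m)$.

\subsection{Self-concordant operators}

A matrix $A$, symmetric or not, is \emph{positive definite} if $H:=(A+A^\top)/2$ is. It then defines the dual pair of norms $\|x\|_A:=\scal{Hx}{x}^{1/2}$ and $\|v\|_A^*:=\scal{H^{-1}v}{v}^{1/2}$. Every $(\xi,\eta)\in X\times X$ splits as
\begin{equation}\label{e:split}
(\xi,\eta)=(t,At)+(w,-A^\top w),\qquad\text{where}\quad 2Ht=A^\top\xi+\eta,\quad 2Hw=A\xi-\eta.
\end{equation}
We call $t$ and $w$ its \emph{tangential} and \emph{normal parts}. They satisfy
\begin{equation}\label{e:split2}
\pi(\xi,\eta)=\|t\|_A^2-\|w\|_A^2\qquad\text{and}\qquad2\|w\|_A=\|\eta-A\xi\|_A^*.
\end{equation}
We say that $S$ is \emph{regular} if it is point-to-point and continuously differentiable, with $S'(y)$ positive definite for all $y\in\dom S$. The norms defined by $A=S'(y)$ are then written $\|\cdot\|_y$ and $\|\cdot\|_y^*$.

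\begin{definition}\label{d:sc}
\begin{enumerate}
\item The operator $S$ is \emph{self-concordant} if it is regular, $S'$ is locally Lipschitz, and
\begin{equation}\label{e:sc}
\forall y\in\dom S,\ \forall k\in X,\quad\limsup_{\tau\to0}\frac{\|S'(y+\tau k)k-S'(y)k\|_y^*}{|\tau|}\le2\|k\|_y^2.
\end{equation}
\item Given a norm $\|\cdot\|$ on $X$, a monotone map $Q\colon X\to X$ is \emph{quasi-self-concordant} with constant $L\ge0$ if it has a locally Lipschitz derivative and
\begin{equation}\label{e:qsc}
\forall v,k\in X,\quad\limsup_{\tau\to0}\frac{\|Q'(v+\tau k)k-Q'(v)k\|}{|\tau|}\le L\scal{Q'(v)k}{k}.
\end{equation}
\end{enumerate}
\end{definition}

\begin{remark}\label{r:classical}
These are the usual conditions, written so that the last derivative need not exist everywhere. Suppose that $f\in\Gamma_0(X)$ has open domain and is $C^3$ there, with positive definite Hessian. For $S=\nabla f$, condition \eqref{e:sc} reads $|f'''(y)[k,k,w]|\le2\|k\|_y^2\|w\|_y$. This is equivalent to the standard inequality $|f'''(y)[k,k,k]|\le2\|k\|_y^3$, because a symmetric trilinear form on a Euclidean space attains its norm on the diagonal \cite[Appendix~1]{NN94}. For $C^2$ operators, see \cite[Chapter~7]{NN94}. If $Q=\nabla g$ with $g$ of class $C^3$, then \eqref{e:qsc} reads $|g'''(v)[k,k,u]|\le L\|u\|_*\,g''(v)[k,k]$, as in \cite{Doi23}.
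\end{remark}

The next lemma will supply the regularity required by Definition~\ref{d:sc}.

\begin{lemma}\label{l:reg}
Let $U\subseteq X$ be open, let $Q\colon U\to X$ be differentiable, and put $R(z,y):=Qz-Qy-Q'(y)(z-y)$. Suppose that, for some $c\ge0$,
\[
\forall y,z\in U,\quad|R(z,y)|\le c\big(1+|Q'(y)|^{1/2}\big)\,|Qz-Qy|\,|z-y|.
\]
Then $Q'$ is locally Lipschitz.
\end{lemma}
\begin{proof}
Let $B_r$ denote the closed ball of radius $r$ about a given point of $U$. Choose $\delta>0$ with $B_{4\delta}\subseteq U$, and let $C$ bound $|Q|$ on $B_{4\delta}$. For $y\in B_{3\delta}$, the points $z$ with $|z-y|=\delta$ give
\[
\delta|Q'(y)|\le2C+2cC\delta\big(1+|Q'(y)|^{1/2}\big).
\]
Hence $Q'$ is bounded on $B_{3\delta}$, and so $|R(z,y)|\le C'|z-y|^2$ there for some $C'$. If $y,y'\in B_\delta$ and $|k|=|y-y'|$, then
\[
|(Q'(y')-Q'(y))k|=|R(y'+k,y)-R(y',y)-R(y'+k,y')|\le6C'|k|^2.
\]
Thus $|Q'(y')-Q'(y)|\le6C'|y-y'|$.
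\end{proof}

\section{Exact envelopes}\label{s:exact}

In the notation of \cite{BDL21}, the distance \eqref{e:GBD} is $\D_S^{\flat,h}$. It agrees with $\D_S^{\sharp,h}$ when $S$ is point-to-point. Since $\D^h(y,y)=0$ for $y\in\dom S$, both envelopes are at most $\theta$ on $\dom S$. We call an envelope \emph{exact at $y\in\dom S$} if its value at $y$ is $\theta(y)$, and \emph{exact} if this holds throughout $\dom S$. Exactness is preserved when $h$ increases. It therefore holds for some representative if and only if it holds for $\sigma_S$.

In this section, $\|\cdot\|$ is any norm on $X$, and $\|\cdot\|_*$ is its dual.

\begin{theorem}[Exactness at a point]\label{t:point}
Let $h\in\HH(S)$ and $y\in\dom S$. Then the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item\label{t:point_env} $\benv^h_{\gamma,\theta}$ is exact at $y$ whenever $\theta\in\Gamma_0(X)$ has a subgradient $u\in\partial\theta(y)$ with $\gamma\|u\|_*\le1$.
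\item\label{t:point_D} $\D^h(x,y)\ge\|x-y\|$ for all $x\in X$.
\item\label{t:point_B} For every $v\in Sy$, there is a matrix $B$ such that, for all $(x,s)\in X\times X$,
\[
\|x-y-B(s-v)\|\le\scal{x-y}{s-v}+h(x,s)-\scal{x}{s}.
\]
\end{enumerate}
For $h=\sigma_S$, they are also equivalent to:
\begin{enumerate}[label=(\alph*),start=4]
\item\label{t:point_G} For every $v\in Sy$, there is a matrix $B$ such that
\begin{equation}\label{e:graph}
\forall(z,s)\in\G,\quad\|z-y-B(s-v)\|\le\scal{z-y}{s-v}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:point_env} $\iff$ \ref{t:point_D}: For the forward implication, take $\gamma=1$ and $\theta=\scal{\cdot}{u}$ with $\|u\|_*\le1$. The reverse one follows from $\theta(x)\ge\theta(y)-\|u\|_*\|x-y\|$.

\ref{t:point_B} $\implies$ \ref{t:point_D}: Take $s=v$.

\ref{t:point_D} $\implies$ \ref{t:point_B}: Fix $v\in Sy$ and translate so that $(y,v)=(0,0)$. We know that
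\begin{equation}\label{e:slice}
h(x,0)\ge\|x\|
\end{equation}
for $x\in\dom S$, and we seek $B$ with $h(x,s)\ge\|x-Bs\|$ for all $(x,s)$. By \eqref{e:slice}, $S^{-1}0=\{0\}$. Hence $0\in\inte\ran S$, and any selection $z(s)\in S^{-1}s$ tends to $0$ as $s\to0$.

We first extend \eqref{e:slice} to all $x\in X$. Let $C:=\overline{\dom}\,S$. Choose $(z_0,s_0)\in\G$ with $z_0\in\ri C$, and then $\varepsilon>0$ and $z_1$ with $(z_1,-\varepsilon s_0)\in\G$. The point $x_0:=(\varepsilon z_0+z_1)/(1+\varepsilon)$ lies in $\ri C$, and $h(x_0,0)<+\infty$ by convexity. If $h(x,0)<+\infty$, then $x\in C$, so $x_\tau:=(1-\tau)x+\tau x_0\in\dom S$ for $0<\tau\le1$. Thus $\|x_\tau\|\le(1-\tau)h(x,0)+\tau h(x_0,0)$, and letting $\tau\downarrow0$ gives \eqref{e:slice}.

Now let $\|u\|_*\le1$. The convex function $s\mapsto\inf_x\big(h(x,s)-\scal{x}{u}\big)$ vanishes at $0$ and is less than $+\infty$ on $\ran S$, a neighbourhood of $0$. It therefore has a subgradient $w(u)$ at $0$, which means that
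\begin{equation}\label{e:mult}
\forall(x,s)\in X\times X,\quad\scal{x}{u}+\scal{w(u)}{s}\le h(x,s).
\end{equation}
At $x=z(s)$, the right-hand side is $\scal{z(s)}{s}=o(|s|)$. Adding the inequalities for $u$ and $-u$ gives $\scal{w(u)+w(-u)}{s}\le o(|s|)$, so $w(-u)=-w(u)$. The same two inequalities now give $\scal{z(s)}{u}=-\scal{w(u)}{s}+o(|s|)$. As $u$ is arbitrary, $z(\cdot)$ has a derivative $B$ at $0$, and $w(u)=-B^\top u$. Taking the supremum over $u$ in \eqref{e:mult} yields $\|x-Bs\|\le h(x,s)$.

\ref{t:point_B} $\iff$ \ref{t:point_G} for $h=\sigma_S$: After the same translation, \eqref{e:graph} says that the convex function $(x,s)\mapsto\|x-Bs\|$ is at most $\pi$ on $\G$. This holds if and only if the function is at most $\sigma_S$ everywhere.
\end{proof}

Define the \emph{threshold} of $S$ by
\[
\rho(S):=\inf_{x\ne y}\frac{\D^{\sigma_S}(x,y)}{\|x-y\|}\in[0,+\infty].
\]
If $S^{-1}$ is a quasi-self-concordant map from $X$ to $X$, let $L(S^{-1})$ be its least constant. Otherwise, let $L(S^{-1}):=+\infty$.

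\begin{theorem}[Exactness for Lipschitz functions]\label{t:lip}
Let $\gamma>0$. Then the following hold:
\begin{enumerate}
\item\label{t:lip_env} If $\gamma\le\rho(S)$, then both $\sigma_S$-envelopes of every $1$-Lipschitz function are exact. If $\gamma>\rho(S)$, then each of the two fails to be exact for some linear $1$-Lipschitz function.
\item\label{t:lip_L} With $1/0:=+\infty$ and $1/\infty:=0$,
\begin{equation}\label{e:rhoL}
\frac1{L(S^{-1})}\le\rho(S)\le\frac2{L(S^{-1})}.
\end{equation}
\end{enumerate}
In particular, $\rho(S)>0$ if and only if $S^{-1}$ is quasi-self-concordant, and $\rho(S)=+\infty$ if and only if $S^{-1}$ is an affine map from $X$ to $X$.
\end{theorem}
\begin{proof}
\ref{t:lip_env}: If $\gamma\le\rho(S)$, then $|\theta(x)-\theta(y)|\le\D^{\sigma_S}(x,y)/\gamma$, which gives exactness. Otherwise, choose $x,y$ with $\D^{\sigma_S}(x,y)<\gamma\|x-y\|$, and $u$ with $\|u\|_*=1$ and $\scal{y-x}{u}=\|x-y\|$. The left envelope of $\scal{\cdot}{u}$ is not exact at $y$, and the right envelope of $-\scal{\cdot}{u}$ is not exact at $x$.

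\ref{t:lip_L}: Write $Q:=S^{-1}$ and $L:=L(Q)$. If $L<+\infty$, then integrating \eqref{e:qsc} twice gives
\[
\|Q(v+k)-Qv-Q'(v)k\|\le L\int_0^1(1-\tau)\scal{Q'(v+\tau k)k}{k}\,d\tau\le L\scal{Q(v+k)-Qv}{k}.
\]
So \eqref{e:graph} holds for the norm $\gamma\|\cdot\|$ whenever $\gamma L\le1$. By Theorem~\ref{t:point}, $\rho(S)\ge1/L$.

Conversely, suppose that $\gamma\le\rho(S)$. Then \eqref{e:graph} holds for the norm $\gamma\|\cdot\|$ at every $(y,v)\in\G$. Taking $s=v$ shows that $Q$ is point-to-point. Hence $\ran S$ is open and $Q$ is continuous, and \eqref{e:graph} shows that $Q$ is differentiable with $Q'(v)=B$. Thus
\begin{equation}\label{e:Q}
\forall v,s\in\ran S,\quad\gamma\|Qs-Qv-Q'(v)(s-v)\|\le\scal{Qs-Qv}{s-v}.
\end{equation}
When $\|s-v\|_*\le\gamma/2$, this implies $\|Qs-Qv\|\le2\|Q'(v)(s-v)\|$. So $Q$ is bounded along every Cauchy sequence in $\ran S$. As $\G$ is closed, $\ran S$ is closed, and therefore $\ran S=X$. By Lemma~\ref{l:reg}, $Q'$ is locally Lipschitz. Finally, put $s=v+\tau k$ in \eqref{e:Q} and add the inequality with $s$ and $v$ interchanged:
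\[
\gamma|\tau|\,\|Q'(v+\tau k)k-Q'(v)k\|\le2\tau\scal{Q(v+\tau k)-Qv}{k}.
\]
Dividing by $\tau^2$ and letting $\tau\to0$ gives $L\le2/\gamma$, which completes the proof of \eqref{e:rhoL}. The last assertion follows because $L=0$ exactly when $Q$ is affine.
\end{proof}

\section{Self-concordance and the Fitzpatrick family}\label{s:sc}

A regular operator supplies its own norm at each point, and we now measure subgradients in that norm.

\begin{definition}
Let $S$ be regular. We call $h\in\HH(S)$ \emph{Newton exact} if $\benv^h_{\gamma,\theta}$ is exact at $y$ whenever $y\in\dom S$, $\theta\in\Gamma_0(X)$, and some $u\in\partial\theta(y)$ satisfies
\[
\gamma\,\scal{S'(y)^{-1}u}{u}^{1/2}\le1.
\]
\end{definition}

The left-hand side has the form of a Newton decrement. By Theorem~\ref{t:point}, Newton exactness calls for a global bound on the linearization error of $S$. The familiar bound for self-concordant functions, obtained by integrating the Hessian estimate of \cite[Theorem~2.1.1]{NN94} along a segment, applies only when $\|z-y\|_y<1$. We use a maximum principle instead.

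\begin{proposition}\label{p:two}
The operator $S$ is self-concordant if and only if, for every $(y,v)\in\G$, there is a positive definite matrix $A$ such that
\begin{equation}\label{e:two}
\forall(z,s)\in\G,\quad\|s-v-A(z-y)\|_A^*\le\scal{z-y}{s-v}.
\end{equation}
In this case, $A=S'(y)$ and $S$ is strict.
\end{proposition}
\begin{proof}
Suppose first that \eqref{e:two} holds. If its right-hand side vanishes, then $s-v=A(z-y)$, so $\|z-y\|_A=0$ and $(z,s)=(y,v)$. Thus $S$ is strict, and hence point-to-point and continuous on an open domain. The right-hand side is then $o(|z-y|)$, so $S'(y)=A$. Since $|r|\le|A|^{1/2}\|r\|_A^*$ for all $r$, Lemma~\ref{l:reg} shows that $S'$ is locally Lipschitz. Put $z=y+\tau k$ and add \eqref{e:two} to its version with $y$ and $z$ interchanged. As $\|\cdot\|_y^*\le(1+o(1))\|\cdot\|_z^*$ when $\tau\to0$, we get
\[
|\tau|\,\|S'(z)k-S'(y)k\|_y^*\le(2+o(1))\,\tau\scal{Sz-Sy}{k},
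\]
and \eqref{e:sc} follows.

Now suppose that $S$ is self-concordant, and translate the point $(z,s)$ of \eqref{e:two} to the origin. For $y\in\dom S$, put
\[
\varphi(y):=\scal{y}{Sy}\ge0,\qquad r(y):=Sy-S'(y)y,\qquad\omega(y):=\tfrac12\|r(y)\|_y^*.
\]
We must show that $2\omega\le\varphi$.

\emph{The lower level sets of $\varphi$ are compact.} Let $A_0:=S'(0)$, and choose $\mu>0$ with $\scal{A_0y}{y}\ge\mu|y|^2$ for all $y$. For $y\in\dom S$, the vector $b:=Sy+A_0^\top y$ satisfies $\scal{y}{b}\ge\mu|y|^2$, so $|y|\le|b|/\mu$. Choose $\varepsilon>0$ such that every $k$ with $|k|=\varepsilon$ lies in $\dom S$ and satisfies $|Sk-A_0k|\le\mu\varepsilon/2$. Take such a $k$ with $\scal{k}{b}=\varepsilon|b|$. By monotonicity,
\[
\varphi(y)\ge\scal{k}{Sy}+\scal{y}{Sk}-\varphi(k)\ge\varepsilon|b|-\frac{\mu\varepsilon}2|y|-\varphi(k)\ge\frac\varepsilon2|b|-\max_{|k'|=\varepsilon}\varphi(k').
\]
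On a lower level set, $b$ is therefore bounded, and so are $y$ and $Sy$. Compactness follows because $\G$ is closed.

\emph{A direction in which $\varphi$ falls at least as fast as $2\omega$.} Fix $y\in\dom S$ and let $A:=S'(y)$, with symmetric part $H$. Let $t$ and $w$ be the tangential and normal parts of $-(y,Sy)$. By \eqref{e:split} and \eqref{e:split2},
\[
-y=t+w,\quad\nabla\varphi(y)=-2Ht,\quad r(y)=2Hw,\quad\omega(y)=\|w\|_y,\quad\varphi(y)=\|t\|_y^2-\omega(y)^2.
\]
For small $\tau>0$, put $y_\tau:=y+\tau t$ and $E_\tau:=S'(y_\tau)-A$. Then
\begin{equation}\label{e:dphi}
\varphi(y_\tau)=\varphi(y)-2\tau\|t\|_y^2+o(\tau)
\end{equation}
and $r(y_\tau)=r(y)+E_\tau(t+w)+o(\tau)$. We have $\omega(y_\tau)^2=\max_\xi\big(\scal{r(y_\tau)}{\xi}-\scal{S'(y_\tau)\xi}{\xi}\big)$. When we choose $\xi=w$, the two terms $\scal{E_\tau w}{w}$ cancel, and \eqref{e:sc} gives
\[
\omega(y_\tau)^2\ge\omega(y)^2+\scal{E_\tau t}{w}+o(\tau)\ge\omega(y)^2-2\tau\|t\|_y^2\,\omega(y)+o(\tau).
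\]
Consequently,
\begin{equation}\label{e:domega}
\omega(y_\tau)\ge\omega(y)-\tau\|t\|_y^2+o(\tau),
\end{equation}
an estimate that is trivial when $\omega(y)=0$.

\emph{Conclusion.} Let $\lambda>1$ and $c\ge0$, and let $y$ maximize the continuous function $2\omega-\lambda\varphi$ over $\{\varphi\le c\}$. If $t\ne0$ at $y$, then \eqref{e:dphi} and \eqref{e:domega} show that $y_\tau$ lies in this set and gives a larger value for small $\tau$. So $t=0$. Then $0\le\varphi(y)=-\omega(y)^2$, and the maximum is $0$. Letting $c\uparrow+\infty$ and $\lambda\downarrow1$ gives $2\omega\le\varphi$.
\end{proof}

For regular $S$, we add the linearization error to Fitzpatrick's formula and define
\begin{equation}\label{e:kappa}
\kappa_S(x,s):=\sup_{y\in\dom S}\Big(\scal{x}{Sy}+\scal{y}{s}-\scal{y}{Sy}+\|s-Sy-S'(y)(x-y)\|_y^*\Big).
\end{equation}
This is a supremum of continuous convex functions, so it is lsc and convex.

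\begin{proposition}\label{p:kappa}
Let $S$ be regular. Then the following hold:
\begin{enumerate}
\item\label{p:kappa_h} A function $h\in\HH(S)$ is Newton exact if and only if $h\ge\kappa_S$. This is also equivalent to $\D^h(x,y)\ge\|S'(y)(x-y)\|_y^*$ for all $x,y\in\dom S$.
\item\label{p:kappa_F} If $S$ is self-concordant, then $\kappa_S=F_S+2\sqrt{F_S-\pi}$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:kappa_h}: Fix $y\in\dom S$ and let $A:=S'(y)$. The dual of the norm $x\mapsto\|Ax\|_y^*$ is $u\mapsto\|(A^\top)^{-1}u\|_y=\scal{A^{-1}u}{u}^{1/2}$. Apply Theorem~\ref{t:point} to this norm. In condition \ref{t:point_B} there, the choice $(x,s)=(y+\tau k,S(y+\tau k))$ with $\tau\to0$ forces $B=A^{-1}$. With this $B$, the condition says that $h$ majorizes the term of \eqref{e:kappa} indexed by $y$.

\ref{p:kappa_F}: Fix $p=(x,s)$. For $m=(y,Sy)$, let $w_m$ be the normal part of $p-m$ with respect to $S'(y)$. By \eqref{e:split2},
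\[
\kappa_S(p)-\pi(p)=\sup_{m=(y,Sy)\in\G}\big(2\|w_m\|_y-\pi(p-m)\big)\qquad\text{and}\qquad\|w_m\|_y^2\ge-\pi(p-m).
\]
A sequence along which $-\pi(p-m)\to\Phi(p)$ now gives $\kappa_S(p)-\pi(p)\ge\Phi(p)+2\sqrt{\Phi(p)}$.

For the reverse inequality, assume that $\Phi(p)<+\infty$ and fix $m=(y,Sy)$. Choose $\xi$ with $\|\xi\|_y=1$ and $\scal{\xi}{s-Sy-S'(y)(x-y)}=2\|w_m\|_y$, and put $\nu:=(\xi,-S'(y)^\top\xi)$. Then $[\nu,p-m]=2\|w_m\|_y$ and $\pi(\nu)=-1$. By \eqref{e:two}, $\nu\in K(m)$, so $\Phi(m+\nu)=1$ by \eqref{e:K}. Lemma~\ref{l:simons} gives
\[
2\|w_m\|_y-\pi(p-m)=-\pi(p-m-\nu)-1\le\big(\sqrt{\Phi(p)}+1\big)^2-1=\Phi(p)+2\sqrt{\Phi(p)}.\qedhere
\]
\end{proof}

We come to the main result. Its last three conditions involve no derivative of $S$.

\begin{theorem}[Self-concordance and exactness]\label{t:main}
For a maximally monotone operator $S$ on $X$, the following are equivalent:
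\begin{enumerate}[label=(\alph*)]
\item\label{m:sc} $S$ is self-concordant.
\item\label{m:exact} $S$ is regular and has a Newton exact representative.
\item\label{m:rep} $S$ is strict and $F_S+2\sqrt{F_S-\pi}$ is convex.
\item\label{m:dist} $S$ is strict and $\D^{\sigma_S}\ge\D^{F_S}+2\sqrt{\D^{F_S}}$.
\item\label{m:diff} $F_S$ is differentiable at every point of $\Omega:=\{p\in X\times X:F_S(p)<\pi(p)+1\}$.
\end{enumerate}
In this case, $F_S+2\sqrt{F_S-\pi}$ belongs to $\HH(S)$, and a representative is Newton exact if and only if it majorizes this function.
\end{theorem}
\begin{proof}
Put $h_0:=F_S+2\sqrt\Phi$. This function is lsc and satisfies $h_0\ge\pi$ and $\{h_0=\pi\}=\G$. So it belongs to $\HH(S)$ as soon as it is convex.

\ref{m:sc} $\implies$ \ref{m:exact}, \ref{m:rep}, and the last assertion: Combine Propositions~\ref{p:two} and~\ref{p:kappa}.

\ref{m:exact} $\implies$ \ref{m:sc}: By Proposition~\ref{p:kappa}\ref{p:kappa_h}, $\kappa_S\le\pi$ on $\G$. This is \eqref{e:two} with $A=S'(y)$.

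\ref{m:rep} $\implies$ \ref{m:dist}: Here $h_0\in\HH(S)$, so $h_0\le\sigma_S$, and $S$ is point-to-point.

\ref{m:dist} $\implies$ \ref{m:diff}: As $S$ is strict, $U:=\dom S\times\ran S$ is open and convex, and \ref{m:dist} says that $h_0\le\sigma_S$ on $U$. Fix $m\in\G$. If $p'\in\dom\sigma_S\subseteq\overline U$, then $p_\tau:=(1-\tau)p'+\tau m\in U$ for $0<\tau\le1$, and so
\[
h_0(p')\le\liminf_{\tau\downarrow0}h_0(p_\tau)\le\liminf_{\tau\downarrow0}\sigma_S(p_\tau)\le\sigma_S(p').
\]
Now fix $p\in\Omega$. This inequality and Lemma~\ref{l:simons} give, for all $p'\in\dom\sigma_S$,
\begin{equation}\label{e:FY}
F_S(p)+\sigma_S(p')-[p,p']=\Phi(p)+(\sigma_S-\pi)(p')+\pi(p-p')\ge2\big(1-\sqrt{\Phi(p)}\big)\sqrt{\Phi(p')}.
\end{equation}

We claim that $p\in\inte\dom F_S$. If not, there is $d\ne0$ with $[d,\cdot]\le[d,p]$ on $\dom F_S$. Since $\sigma_S=F_S^*$, we then have $\sigma_S(m+\lambda d)\le\sigma_S(m)+\lambda[d,p]$ for all $\lambda\ge0$. As $\pi\le\sigma_S$, this forces $\pi(d)\le0$. By \eqref{e:FY}, it also shows that $\Phi(m+\lambda d)$ is bounded for $\lambda\ge0$. On the other hand, for every $m'\in\G$,
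\[
\Phi(m+\lambda d)\ge-\pi(m'-m)+\lambda[d,m'-m]-\lambda^2\pi(d).
\]
Hence $\pi(d)=0$ and $[d,m'-m]\le0$. So $d\in K(m)$, and \eqref{e:K} gives $\Phi(m+d)=0$, that is, $m+d\in\G$. This contradicts strictness and proves the claim.

It follows that $\partial F_S(p)\ne\varnothing$. For $p'\in\partial F_S(p)$, the left-hand side of \eqref{e:FY} vanishes. Thus $p'\in\G$ and $\pi(p')=\sigma_S(p')=[p,p']-F_S(p)$. So $\partial F_S(p)$ is a convex subset of $\G$ on which $\pi$ is affine. By \eqref{e:quad} and strictness, it is a singleton.

\ref{m:diff} $\implies$ \ref{m:sc}: The set $\Omega$ is open and contains $\G$, and $P:=\nabla F_S$ is continuous on it. If $p\in\Omega$, then $F_S\le C$ on a ball of radius $\varepsilon>0$ about $p$, which gives $[p,m]-\pi(m)\le C-\varepsilon|m|$ for $m\in\G$. The supremum in \eqref{e:Fsigma} is therefore attained. By \eqref{e:K},
\begin{equation}\label{e:P}
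P(p)\text{ is the unique }m\in\G\text{ with }p-m\in K(m).
\end{equation}
For $m\in\G$, let $N(m):=\RR_+K(m)$. This is a convex cone on which $\pi\le0$. We proceed in three steps.

\emph{Step 1: If $\nu\in N(m)$ and $-\pi(\nu)\le1$, then $\nu\in K(m)$.} We adapt the fixed point argument of Vlasov \cite{Vla61} for Chebyshev sets. The set $K(m)$ is closed and convex and contains $0$. So it suffices to show that, if $\nu\in K(m)$ and $-\pi(\nu)<1$, then $(1+\varepsilon)\nu\in K(m)$ for some $\varepsilon>0$. By \eqref{e:K}, $p:=m+\nu\in\Omega$. Take a closed ball in $\Omega$ centred at $p$. For small $\varepsilon>0$, the continuous map $p'\mapsto p+\varepsilon(p-P(p'))$ sends this ball into itself, so it has a fixed point $p'$ by Brouwer's theorem. With $m':=P(p')$, we have
\[
(1+\varepsilon)(p-m')=p'-m'\in K(m').
\]
Hence $p-m'\in K(m')$, and \eqref{e:P} gives $m'=m$. Thus $(1+\varepsilon)\nu\in K(m)$.

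\emph{Step 2: The linear map $\Lambda(w,u):=w-u$ sends $N(m)$ onto $X$.} Let $|e|\le1$. The function $\psi(b):=\Phi(m+(b,-b))$ is lsc and satisfies $\psi(0)=0$ and $\psi(b)\ge-\pi(b,-b)=|b|^2$. So $\psi-\varepsilon\scal{e}{\cdot}$ has a minimizer $b_\varepsilon$, and $|b_\varepsilon|\le\varepsilon$. For small $\varepsilon>0$, the point $p_\varepsilon:=m+(b_\varepsilon,-b_\varepsilon)$ lies in $\Omega$. Put
\[
m_\varepsilon:=P(p_\varepsilon)\qquad\text{and}\qquad\nu_\varepsilon=(w_\varepsilon,u_\varepsilon):=(p_\varepsilon-m_\varepsilon)/\varepsilon\in N(m_\varepsilon).
\]
Since $\nabla\Phi(p_\varepsilon)=m_\varepsilon-p_\varepsilon$, the optimality condition for $b_\varepsilon$ reads $w_\varepsilon-u_\varepsilon=e$. Therefore
\[
0\le-4\pi(\nu_\varepsilon)=|e|^2-|w_\varepsilon+u_\varepsilon|^2\le1.
\]
So $(\nu_\varepsilon)$ is bounded, and $\nu_\varepsilon\in K(m_\varepsilon)$ by Step~1. As $\varepsilon\downarrow0$, we have $m_\varepsilon\to P(m)=m$. Any cluster point $\nu$ of $(\nu_\varepsilon)$ then lies in $K(m)$ and satisfies $\Lambda\nu=e$.

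\emph{Step 3: $N(m)=\{(w,-A^\top w):w\in X\}$ for a positive definite $A$.} If $\nu\in K(m)$ and $\pi(\nu)=0$, then $m+\nu\in\G$ by \eqref{e:K}, and \eqref{e:P} gives $m=P(m+\nu)=m+\nu$. So $\pi<0$ on $N(m)\setminus\{0\}$. In particular, $N(m)$ contains no nonzero vector of the form $(w,w)$ or $(0,u)$. Given $\nu\in N(m)$, Step~2 provides $\nu'\in N(m)$ with $\Lambda(\nu+\nu')=0$, and hence $\nu'=-\nu$. Thus $N(m)$ is a linear subspace that $\Lambda$ maps bijectively onto $X$. It has dimension $n$ and meets $\{0\}\times X$ only at $0$, so it is the graph of a matrix $-A^\top$. The sign of $\pi$ shows that $A$ is positive definite.

Finally, write $m=(y,v)$. By Steps~1 and~3, $(w,-A^\top w)\in K(m)$ whenever $\|w\|_A\le1$. That is, $\scal{w}{s-v-A(z-y)}\le\scal{z-y}{s-v}$ for all $(z,s)\in\G$. The supremum over $w$ gives \eqref{e:two}, and Proposition~\ref{p:two} yields \ref{m:sc}.
\end{proof}

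By scaling, the best self-concordance constant of $S$ locates the singularities of $F_S$ that lie nearest to $\G$.

\begin{corollary}\label{c:reach}
Let $r>0$. Then $F_S$ is differentiable on $\{F_S<\pi+r^2\}$ if and only if $S/r^2$ is self-concordant. Moreover, $F_S$ is differentiable at every point of its domain if and only if $S$ is an affine map on $X$ with positive definite linear part.
\end{corollary}
\begin{proof}
The first assertion follows from Theorem~\ref{t:main} and the identity $F_{cS}(x,cv)=cF_S(x,v)$ for $c>0$. Self-concordance of $S/r^2$ amounts to \eqref{e:sc} with $2/r$ in place of $2$. If this holds for all $r$, then $S(y+k)=Sy+S'(y)k$ whenever $y,y+k\in\dom S$, and maximality gives $\dom S=X$. Conversely, an affine map with positive definite linear part satisfies the condition for all $r$.
\end{proof}

In \cite{BDL21}, the $\sigma_S$-envelopes serve as examples that fail to converge to $\inf\theta$ as $\gamma\uparrow+\infty$. For self-concordant gradients, the smallest exact representative does not have this defect.

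\begin{corollary}\label{c:both}
Let $f\in\Gamma_0(X)$ and suppose that $S=\partial f$ is self-concordant. Then $\kappa_S$ is Newton exact. Moreover, for every $\theta\colon X\to\left]-\infty,+\infty\right]$, both $\kappa_S$-envelopes decrease to $\inf\theta(\dom S)$ at each point of $\dom S$ as $\gamma\uparrow+\infty$.
\end{corollary}
\begin{proof}
The first assertion is part of Theorem~\ref{t:main}. Since $F_S\le f\oplus f^*$, the distance $\D^{\kappa_S}=\D^{F_S}+2\sqrt{\D^{F_S}}$ is finite on $\dom S\times\dom S$. Now interchange the infimum over $\gamma$ with the infima in \eqref{e:env}.
\end{proof}

We turn to right envelopes. For regular $S$, let $d_S$ be the Riemannian distance on $\dom S$ induced by the norms $\|\cdot\|_y$.

\begin{theorem}[Exactness on both sides]\label{t:right}
Let $S$ be regular, and let $\Theta$ be the set of functions on $X$, convex or not, whose restriction to $\dom S$ is $1$-Lipschitz for $d_S$. Then the following hold:
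\begin{enumerate}
\item\label{t:right_suff} If $S$ is self-concordant, then, for all $x,y\in\dom S$,
\[
\D^{\sigma_S}(x,y)\ge(\sqrt2-1)\scal{x-y}{Sx-Sy}^{1/2}\ge(\sqrt2-1)\,d_S(x,y).
\]
Consequently, both $\sigma_S$-envelopes of every $\theta\in\Theta$ are exact for $\gamma\le\sqrt2-1$.
\item\label{t:right_nec} If $S'$ is symmetric and $\fenv^{\sigma_S}_{1,\theta}$ is exact for every $\theta\in\Theta$, then $S$ is self-concordant.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:right_suff}: Put $m_1:=(x,Sx)$, $m_2:=(y,Sy)$, $p:=(x,Sy)$, and $\varphi:=\pi(m_1-m_2)$. We may assume that $g:=\D^{\sigma_S}(x,y)$ is finite. Write $\frac12\big(\pi(\cdot-m_1)+\pi(\cdot-m_2)\big)=\pi+\alpha$ with $\alpha$ affine. This function vanishes at $p$. If it is at least $c$ on $\G$, then $\sigma_S\ge c-\alpha$, and evaluation at $p$ gives $g\ge c$. Hence $\inf_{\G}(\pi+\alpha)\le g$.

Let $m=(z,Sz)\in\G$. For $j=1,2$, let $q_j:=\pi(m_j-m)$, and let $t_j$ be the tangential part of $m_j-m$ with respect to $S'(z)$. By \eqref{e:split2} and \eqref{e:two}, $\|t_j\|_z^2\le q_j(1+q_j/4)$. The Cauchy--Schwarz inequality gives
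\[
\varphi\le\big(\|t_1\|_z+\|t_2\|_z\big)^2\le(q_1+q_2)\Big(2+\frac{q_1+q_2}4\Big).
\]
The infimum of $q_1+q_2$ over $m$ is at most $2g$, so $\varphi\le4g+g^2$.

Next, Theorem~\ref{t:main} and Proposition~\ref{p:kappa}\ref{p:kappa_h} give $\|x-y\|_y\le\|S'(y)(x-y)\|_y^*\le g$. By \eqref{e:two},
\[
\varphi=\|x-y\|_y^2+\scal{x-y}{Sx-Sy-S'(y)(x-y)}\le g^2+g\varphi.
\]
We use this bound when $g\le2\sqrt2-2$ and the previous one otherwise. In both cases, $\varphi\le(\sqrt2+1)^2g^2$. Finally, $d_S(x,y)^2\le\int_0^1\|x-y\|_{y+\tau(x-y)}^2\,d\tau=\varphi$. Exactness follows as in Theorem~\ref{t:lip}\ref{t:lip_env}.

\ref{t:right_nec}: The choice $\theta=d_S(\cdot,y)$ gives $\D^{\sigma_S}(\cdot,y)\ge d_S(\cdot,y)$ on $\dom S$. As $\D^{\sigma_S}(\cdot,y)$ is convex and vanishes at $y$,
\[
\D^{\sigma_S}(x,y)\ge\lim_{\tau\downarrow0}\frac{d_S(y+\tau(x-y),y)}\tau=\|x-y\|_y=\|S'(y)(x-y)\|_y^*,
\]
where the last equality uses symmetry. Apply Proposition~\ref{p:kappa}\ref{p:kappa_h} and Theorem~\ref{t:main}.
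\end{proof}

\subsection*{Examples of exact envelopes}

\begin{example}[Boltzmann--Shannon entropy]
For $S=\log$ on $\RR$, we have $S^{-1}=\exp$ and $L(S^{-1})=1$. By \cite{BDL21a}, $\D^{\sigma_S}(x,y)=x\log(x/y)$ for $0<y\le x$, and the distance is infinite otherwise. So $\rho(S)=1$, and the lower bound in \eqref{e:rhoL} is attained. This is the threshold that appears in \cite[Appendix~A]{BDL21}.

Now let $S$ be the subdifferential of the entropy restricted to the probability simplex, and use the norm $\|\cdot\|_1$. Then $Q=S^{-1}$ is the softmax map. Write $q=Qv$, and let $\bar k$ and $V$ be the mean and variance of $k$ under $q$. We have $\scal{Q'(v)k}{k}=V$, and $Q''(v)[k,k]$ has entries $q_i\big((k_i-\bar k)^2-V\big)$. Hence $L(Q)\le2$, and Theorem~\ref{t:lip} gives
\[
\D^{\sigma_S}(x,y)\ge\tfrac12\|x-y\|_1.
\]
For the Fenchel--Young representative, the corresponding bound is Pinsker's inequality, in which the norm is squared.
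\end{example}

\begin{example}[The factor $2$]
Let $S^{-1}v=v+\varepsilon\sin v$ on $\RR$, with $0<\varepsilon<1$. A point where $\sin v=1$ shows that $L(S^{-1})\ge\varepsilon$. Over a step $k$, the linearization error of $S^{-1}$ is at most $\varepsilon k^2/2$, while the right-hand side of \eqref{e:graph} is at least $(1-\varepsilon)k^2$. By Theorem~\ref{t:point}, $\rho(S)L(S^{-1})\ge2(1-\varepsilon)$. So the upper bound in \eqref{e:rhoL} cannot be improved.
\end{example}

\begin{example}[Burg entropy]\label{ex:burg}
Let $Sx=-1/x$ for $x>0$, the derivative of $-\log$. On the quadrant $x\ge0\ge v$,
\[
F_S(x,v)=1-2\sqrt{-xv},\qquad\Phi(x,v)=\big(1-\sqrt{-xv}\big)^2,\qquad\kappa_S(x,v)=\max\big\{-1,\,3-4\sqrt{-xv}\big\},
\]
and all three are infinite elsewhere. Within its domain, $F_S$ fails to be differentiable exactly on the boundary of the quadrant, where $\Phi=1$. Since $\pi=-1$ on $\G$, the function $\sigma_S$ equals $-1$ on the convex hull of $\G$ and $+\infty$ off it. Thus, for $x\ge y>0$,
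\[
\D^{\sigma_S}(x,y)=\D^{\kappa_S}(x,y)=\frac xy-1=\|x-y\|_y,
\]
and equality holds in Theorem~\ref{t:main}\ref{m:dist}. For $0<x<y$, the distance $\D^{\sigma_S}(x,y)$ is infinite, whereas $\D^{\kappa_S}(x,y)=x/y-4\sqrt{x/y}+3$ is finite, as in Corollary~\ref{c:both}.
\end{example}

\section{Conclusion}\label{s:concl}

The exactness seen in the examples of \cite{BDL21} reflects a bound on the curvature of the graph of the operator. For a fixed norm, that bound is quasi-self-concordance of the inverse. For the local norm, it is self-concordance, which can therefore be read off from the Fitzpatrick function alone.

We leave two questions open. The first concerns the constant in $\D^{\sigma_S}\ge c\,d_S$ for self-concordant $S$. Theorem~\ref{t:right} and Example~\ref{ex:burg}, where $d_S(x,y)=|\log(x/y)|$, place the best $c$ in $[\sqrt2-1,1]$. Is it equal to $1$? The second concerns dimension. Our proofs use compactness and Brouwer's theorem, and we do not know whether Theorem~\ref{t:main}, with Fr\'echet differentiability in \ref{m:diff}, holds in infinite-dimensional Hilbert spaces.

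\end{document}
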